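# A Short Regret Proof for Two-Sensor Label Prediction Under Dominance

Claude

*Autonomous unpublished manuscript*

## I. Problem Setup

We study the two-sensor prediction problem of Hanawal, Wang, Saligrama and Szepesvári.¹ Their main theorem bounds the expected regret of an algorithm called StAT when rounds are i.i.d. and one sensor dominates the other. We give a short, self-contained proof of that theorem, with a smaller additive constant. The logarithmic term comes from taking the expectation of one inequality that holds on every sample path, and it needs no concentration bound.

Round $t$ has a hidden label $y_t$ and two predictions, $\hat y_t^1$ from device-1 and $\hat y_t^2$ from device-2. All three are binary, and the triples $(y_t,\hat y_t^1,\hat y_t^2)$ are i.i.d. Write $\gamma_i=\Pr\{\hat y_t^i\ne y_t\}$, and let $c\in[0,1]$ be the known price of device-2. Using only its earlier observations, the learner picks an action $a_{I_t}$ with $I_t\in\{1,2\}$:

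- Action $a_1$ reveals $\hat y_t^1$ and has loss $L_t(a_1)=\mathbf 1_{\{\hat y_t^1\ne y_t\}}$.
- Action $a_2$ reveals both predictions and has loss $L_t(a_2)=\mathbf 1_{\{\hat y_t^2\ne y_t\}}+c$.

The label is never shown. Let $N_i(t)$ count the plays of $a_i$ in rounds $1,\dots,t$. Logarithms are natural.

**Optimal action and regret:** Put $\mu=\gamma_1-\gamma_2$ and $\Delta=|\mu-c|$, and let $a^*$ be an action of least expected loss. Since $I_t$ is independent of the triple drawn in round $t$, the expected regret is

$$
\bar R_T:=\mathbb E\sum_{t=1}^T\big(L_t(a_{I_t})-L_t(a^*)\big)=
\begin{cases}
\Delta\,\mathbb E[N_2(T)] & \text{if } \mu\le c,\\
\Delta\,\mathbb E[N_1(T)] & \text{if } \mu> c.
\end{cases}\tag{1}
$$

In particular, the regret is zero when $\mu=c$.

**Assumption:** Device-2 dominates device-1, meaning that in every round

$$
\hat y_t^1=y_t\implies \hat y_t^2=y_t. \tag{2}
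$$

Hence $\mu\in[0,1]$ and $\Delta\le1$.

## II. Algorithm and Regret Bounds

Let $X_t=\mathbf 1_{\{\hat y_t^1\ne\hat y_t^2\}}$. The learner sees $X_t$ when it plays $a_2$. Let $\hat\mu_t$ be the average of the $N_2(t)$ values seen by the end of round $t$.

> **Algorithm 1** StAT (Hanawal et al.)
>
> **Input:** the price $c$.
>
> **Round 1:** play $a_2$.
>
> **Round $t\ge2$:** play $a_2$ if $\hat\mu_{t-1}+\sqrt{6\log t/N_2(t-1)}>c$, and play $a_1$ otherwise.

**Theorem 1:** *Suppose the rounds are i.i.d., (2) holds, $c\in[0,1]$ and $\mu\ne c$. For every $T\ge1$, StAT satisfies*

$$
\bar R_T\le
\begin{cases}
\dfrac{6\log T}{\Delta}+2c & \text{if } \mu<c,\\[2mm]
\dfrac{\pi^2}{6}-1 & \text{if } \mu>c.
\end{cases}\tag{3}
$$

*In both cases, therefore, it satisfies the bound stated by Hanawal et al.,*

$$
\bar R_T\le \frac{6\log T}{|\mu-c|}+\frac{\pi^2}{6}+1. \tag{4}
$$

### A. Regret Analysis

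We track a single quantity,

$$
D_t=\sum_{s=1}^t (c-X_s)\mathbf 1_{\{I_s=2\}},\qquad D_0=0.
$$

For $t\ge1$ it equals $N_2(t)(c-\hat\mu_t)$. Multiplying the test in Algorithm 1 by $N_2(t-1)$ shows that, for $t\ge2$,

$$
I_t=2\iff D_{t-1}<\sqrt{6N_2(t-1)\log t}. \tag{5}
$$

The next lemma identifies $D_t$ as the realized regret against $a_1$. Thus StAT plays $a_2$ only while that regret is below a square-root budget.

**Lemma 1:** *Under (2), $c-X_t=L_t(a_2)-L_t(a_1)$. Consequently $\mathbb E[c-X_t]=c-\mu$.*

*Proof:* If device-1 is right, so is device-2, and both sides equal $c$. If device-1 is wrong, the binary predictions differ exactly when device-2 is right. Both sides are then $c-1$ if they differ and $c$ if they agree. ∎

**Proof of Theorem 1:**

*Case $\mu<c$.* Let $\tau\le T$ be the last round in which $a_2$ is played. Then $D_T=D_\tau\le D_{\tau-1}+c$. Bound $D_{\tau-1}$ by (5), or by $D_0=0$ if $\tau=1$, and then use $\sqrt{uv}\le(u+v)/2$. On every sample path,

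$$
D_T\;\le\;\sqrt{6N_2(T)\log T}+c\;\le\;\frac{\Delta N_2(T)}{2}+\frac{3\log T}{\Delta}+c. \tag{6}
$$

Here $a^*=a_1$, so Lemma 1 and (1) give $\mathbb E[D_T]=\bar R_T=\Delta\,\mathbb E[N_2(T)]$. Taking expectations in (6) yields

$$
\bar R_T\le\frac{\bar R_T}{2}+\frac{3\log T}{\Delta}+c,
$$

which rearranges to the first line of (3).

*Case $\mu>c$.* For $\lambda>0$ and $|z|\le1$, convexity gives $e^{\lambda z}\le\cosh\lambda+z\sinh\lambda$. The variable $c-X_t$ lies in $[-1,1]$ and has negative mean, so $\mathbb E[e^{\lambda(c-X_t)}]\le\cosh\lambda\le e^{\lambda^2/2}$. Because $X_t$ is independent of $I_t$ and the earlier rounds, induction on $t$ gives

$$
\mathbb E\exp\!\big(\lambda D_t-\lambda^2N_2(t)/2\big)\le1\qquad\text{for all } t\ge0. \tag{7}
$$

Fix $1\le n<t$ and take $\lambda=\sqrt{6\log t/n}$. If $I_t=1$ and $N_2(t-1)=n$, then $D_{t-1}\ge\lambda n$ by (5). The exponential in (7) at time $t-1$ is then at least $e^{\lambda^2n/2}=t^3$. By Markov's inequality, this event has probability at most $t^{-3}$. Summing over $n$ and $t$,

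$$
\bar R_T\le\mathbb E[N_1(T)]\le\sum_{t\ge2}\frac{t-1}{t^3}\le\frac{\pi^2}{6}-1.
$$

This proves (3), and (4) follows because $2c\le2<\pi^2/6+1$. ∎

The gap-free corollary of Hanawal et al. follows as well, with $2$ in place of $\pi^2/6+1$.

**Corollary 1:** *Suppose the rounds are i.i.d., (2) holds and $c\in[0,1]$. For every $T\ge1$, StAT satisfies $\bar R_T\le\sqrt{T(6\log T+2)}$.*

*Proof:* We may assume $\Delta>0$. Multiply $\bar R_T\le\Delta T$ by $\bar R_T\le6\log T/\Delta+2$ and use $\Delta\le1$. ∎

**Remark:** The coefficient 6 in Theorem 1 cannot be lowered for StAT. Take $\mu=0<c$, so that $D_t=cN_2(t)$ almost surely. By (5), playing $a_1$ in round $t$ requires $N_2(t-1)\ge6\log t/c^2$. Either $a_1$ is played in some round of $(T/2,T]$, or $a_2$ is played in all of those rounds. Hence $\bar R_T\ge\min\{6\log(T/2)/c,\;cT/2\}$.

## III. Relationship to Earlier Work

The model, the algorithm, the bound (4) and the content of Lemma 1 are due to Hanawal et al. Our case $\mu>c$ is their union bound over the sample size. We have written out the standard exponential-moment estimate of Hoeffding and Azuma² so that no concentration theorem has to be quoted.

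The simplification lies in the case $\mu<c$. There Hanawal et al. follow the analysis of UCB1.³ They split the selection event in two, fix a threshold on the number of plays, and bound later plays by a union bound, a tail inequality and a series. Inequality (6) replaces all of these steps.

It also avoids an error. Their steps (27)–(28) bound the probability of $\{\hat\mu-\mu>-\frac12\sqrt{6\log t/s}\}$ by $t^{-3}$, where $\hat\mu$ averages $s$ samples. Hoeffding's inequality gives that bound for the complementary event, and when $\mu=0$ the event itself has probability one. The usual repair, which waits until the confidence width is below $\Delta/2$, turns the coefficient 6 into 24.

The closest later result is by Verma, Hanawal, Szepesvári and Saligrama.⁴ With two sensors and parameters $\alpha=6$, $f(t)=t$, their algorithm USS-UCB is StAT up to tie-breaking. Under (2) and for $\mu<c$, their regret bound reads

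$$
\Delta+\frac{6\log T+\sqrt{3\pi\log T}+1/2}{\Delta}.
$$

Bounds of this form come from summing tail probabilities over the sample size and comparing the sum with a Gaussian integral.⁵ The leading coefficient is right, but the remainder grows with $T$ and with $1/\Delta$, so (4) does not follow. The sharp analysis of Ren and Zhang,⁶ for Gaussian rewards and a fixed horizon, also has a remainder of order $1/\Delta$. We know of no earlier correct proof of (4) with its stated constants.

The ingredients of our first case are not new. The equality $\mathbb E[D_T]=\Delta\,\mathbb E[N_2(T)]$ is a form of Wald's identity, and combining that identity with a concave boundary is a classical way to bound an expected sample size.⁷ Ren and Zhang linearize a square-root boundary and apply Wald's identity to Brownian motion, as a step toward a boundary-crossing probability. Inspecting the last play of an arm is common in analyses of UCB.⁸ Bounding the regret by a fraction of itself is the self-bounding technique of online learning.⁹ Our contribution is the observation that the test in StAT is itself a pathwise bound on the realized regret against $a_1$, so these ideas apply directly and lose nothing in the leading constant.

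---

¹ M. Hanawal, J. Wang, V. Saligrama and C. Szepesvári. *Label Prediction Under Partial Monitoring.* Manuscript, Theorem 1 and Corollary 1. The i.i.d. model is spelled out in M. Hanawal, C. Szepesvári and V. Saligrama, *Sequential Learning without Feedback*, arXiv:1610.05394.

² W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30. K. Azuma (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 357–367.

³ P. Auer, N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

⁴ A. Verma, M. K. Hanawal, C. Szepesvári and V. Saligrama (2019). Online algorithm for unsupervised sensor selection. *AISTATS*; arXiv:1901.04676, Theorem 2.

⁵ T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms.* Cambridge University Press, Lemma 8.2.

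⁶ H. Ren and C.-H. Zhang (2024). On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, Theorem 1 and Section 4.

⁷ D. Siegmund (1967). Some one-sided stopping rules. *Ann. Math. Statist.* 38, 1641–1646. H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409. See also X. Chen, *A Geometric Approach for Bounding Average Stopping Time*, arXiv:1507.03245.

⁸ For example, K. Khamaru and C.-H. Zhang (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.

⁹ P. Gaillard, G. Stoltz and T. van Erven (2014). A second-order bound with excess losses. *COLT*. J. Zimmert and Y. Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *J. Mach. Learn. Res.* 22(28).
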